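# SLOW LEARNING IN FIRST-PRICE AUCTIONS AND THE TULLOCK CONTEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask who wins a repeated first-price auction, and at what prices, while players with fixed values are still learning. The players best respond to beliefs with fading memory, a class that contains generalized fictitious play and moving windows. They start from a repeated profile whose two highest bids differ by at most one unit. It is proved that if the bid grid is fine and the players learn at a common, sufficiently slow rate, then at each price well below the second-highest value their winning frequencies approximate the equilibrium winning probabilities of a Tullock contest. The speed of the price approximates the total effort in that contest. A player's prize is her surplus times the weight she gives to her latest observation. Extensions to unequal rates are given.

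*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

## 1. Introduction.

This paper concerns the way in which a repeated first-price auction finds its price. Hon-Snir, Monderer and Sela [11] proved that players with fixed values, who use generalized fictitious play or a learning scheme with bounded recall, eventually play an equilibrium, given two tie-breaking rules. The eventual outcome is essentially that of a second-price auction. We ask what happens on the way. Who receives the objects that are sold before the price has settled, and how does the price move?

Later work has treated other learning rules. Deng, Hu, Lin and Zheng [9] and Kolumbus and Nisan [14] study the limits of mean-based algorithms. Ahunbay, Zheng and Lin [2] obtain nearly the second-price outcome, in time average, for gradient ascent. Ipsen and Skoulakis [12], Agrawal [1] and Chemla [6] bound the revenue lost by players with small swap regret. These results identify limits or bound averages. To our knowledge, neither the price path nor the allocation along it has been determined before.

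The answer is given by a different game, the lottery contest of Tullock [17]. At price $p$, let Player $i$'s prize be
$$(\text{the weight she gives to her latest observation})\times(v^i-p),$$
where $v^i$ is her value. Then, approximately, *she wins the auction as often as she would win the contest, and the price rises in each round by the total equilibrium effort.*

Here is the heuristic reason. Each defeat lowers the profit a player expects, and so raises the price she is ready to pay, by about her prize $c^i$. If she wins a fraction $\sigma^i$ of the rounds and keeps pace with a price rising at speed $R$, then $c^i(1-\sigma^i)=R$. This is the first-order condition of the contest. Familiar derivations of the contest start from random performance (see Baye and Hoppe [3]). Here the path is deterministic, and losers pay nothing.

Our main result (Theorem A in Section 4) proves this law, with an explicit error, on short intervals of prices. It assumes fading memory, slow learning at proportional rates, and a steady opening. It also assumes that nobody enters the contest as the price rises, which is automatic for equal rates and for two players. Under these assumptions the weight on the latest observation is the only feature of the memory that matters to first order. In Section 5 we remove the no-entry condition and the proportionality of the rates for generalized fictitious play (Theorem B). Section 6 shows that neither slowness nor fading can be dropped. Section 7 contains remarks and open problems, and Section 8 contains the proofs.

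## 2. The Repeated Auction and the Tullock Contest.

We use the model of [11]. There are $n\ge2$ players with integer values $v^1\ge v^2\ge\dots\ge v^n\ge2$, where superscripts index players. In round $t$, Player $i$ bids a positive integer $x^i_t$. The *price* $p_t$ is the highest bid. The second-highest bid is denoted by $p'_t$, so $p'_t=p_t$ in a tie. If $k$ players bid $p_t$, they are the *winners*, and each has the *share* $s^i_t=1/k$. All other shares are zero. Player $i$'s utility is $u^i(x_t)=s^i_t(v^i-p_t)$.

In a *Tullock contest* with prizes $c^1,\dots,c^n\ge0$, at least two of them positive, each player pays for an effort and wins her prize with probability proportional to that effort. The contest has a unique pure equilibrium (Hillman and Riley [10], Cornes and Hartley [7]). Its total effort $R>0$ and its winning probabilities $\sigma^i$ are the unique solution of
$$\sigma^i=\Big(1-\frac{R}{c^i}\Big)^+,\qquad \sum_i\sigma^i=1, \tag{2.1}$$
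where $\sigma^i=0$ if $c^i=0$. Our proofs use only (2.1). Player $i$ is *active* if $\sigma^i>0$, that is, if $c^i>R$. At least two players are active.

## 3. Belief-Based Learning with Fading Memory.

The first $e\ge1$ rounds form the *opening*. After round $t\ge e$, Player $i$ puts weights $\kappa^i_t(\tau)\ge0$, with sum 1, on the rounds $\tau\le t$. Let $\beta^i_\tau(b)$ be the share she would have received in round $\tau$ by bidding $b$. Put
$$E^i_t(b)=(v^i-b)\sum_{\tau\le t}\kappa^i_t(\tau)\beta^i_\tau(b),\qquad \pi^i_t=\max_bE^i_t(b).$$
Her next bid $x^i_{t+1}$ maximizes $E^i_t$. We impose throughout the two tie-breaking rules of [11]:

**TB1:** A player keeps her bid whenever it is still a maximizer.

**TB2:** Every bid of Player $i$, in the opening as well, is at most $v^i-1$.

For $t>e$ we call $r^i_t=\kappa^i_t(t)$ her *learning rate*, and we assume that it is positive. She has a *fading memory* if for every $t>e$ there are numbers
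$$0\le\lambda^i_t(1)\le\dots\le\lambda^i_t(t-1)\le1\quad\text{with}\quad \kappa^i_t(\tau)=\lambda^i_t(\tau)\kappa^i_{t-1}(\tau)\quad(\tau<t).$$
Thus older observations lose weight at least as fast as newer ones. Both families of schemes in [11] supply examples.

*Generalized fictitious play* (GFP) has $\kappa_t(\tau)=w_\tau/(w_1+\dots+w_t)$ for a positive non-decreasing sequence $(w_t)$. It is always fading, since $\lambda_t$ is constant. Ordinary fictitious play has $r_t=1/t$.

A *window of length $m\le e$* gives weight $1/m$ to each of the last $m$ rounds. It is a fading scheme with bounded recall, and $r_t=1/m$. More generally, the last $m$ rounds may carry any fixed positive weights that are non-increasing and log-concave in the age of the round.

The opening is *steady at $a$* if $x_1=\dots=x_e$, $p_e=a$ and $p'_e\ge a-1$. For instance, everybody may start at the minimal bid. Or the players may have been repeating an equilibrium when their values rose.

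The rates are *proportional* if
$$r^i_t=\rho^ir_t\quad(t>e),\qquad 1\le\rho^i\le\Lambda,\qquad \sum_tr_t=\infty .$$
This covers any common GFP scheme, and any mixture of windows and GFP schemes with constant rates.

## 4. The Path of Learning—Main Theorem.

In this section all memories are fading, the rates are proportional, and the opening is steady at some $a\le v^2-3$. The sealed-bid auction then behaves like an ascending one.

**Proposition 1.** *Under these assumptions no player ever lowers her bid, $p_{t+1}\le p_t+1$, and $p'_t\ge p_t-1$. The price reaches $v^2-2$ in finite time.*

For $p<v^2$, let $R(p)$ and $\sigma^i(p)$ solve (2.1) for the prizes
$$c^i(p)=\rho^i(v^i-p)^+ .$$
We use the following *no-entry condition* at a price $q$.

**NE:** Every player who is active at $q$ is active at every price in $(a,q]$.

This condition always holds if $n=2$. It also holds if $\rho^1\ge\dots\ge\rho^n$, and in particular for equal rates. Indeed, in that case (2.1) shows that $i$ is active at $p<v^i$ if and only if $\sum_{j<i}(1-c^i(p)/c^j(p))<1$, and this sum is non-decreasing in $p$.

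**Theorem A.** *There are $\varepsilon_0,C>0$, depending only on $n$ and $\Lambda$, with the following property. Assume fading memories, proportional rates, and an opening that is steady at $a$. Let $q,h$ be integers with $a<q<q+h\le v^2-2$, and assume NE at $q$. Let $I$ be the set of rounds with $q\le p_t<q+h$, and put*
$$g=v^2-q,\qquad \varepsilon=\frac{\sqrt g}{h}+\frac hg+g\max_{t\in I}r_t .$$
*If $\varepsilon\le\varepsilon_0$, then for every player $i$,*
$$\left|\frac{\sum_{t\in I}r_ts^i_t}{\sum_{t\in I}r_t}-\sigma^i(q)\right|\le C\varepsilon,
\qquad\text{and}\qquad
\left|\frac{h}{\sum_{t\in I}r_t}-R(q)\right|\le C\varepsilon R(q).$$

When $r_t=r$ is constant, the first ratio is $i$'s winning frequency. The second estimate then says that the price rises by about $rR(q)$ per round. This is the total effort for the prizes $r^i(v^i-q)^+$.

With $h$ of order $g^{3/4}$, the error is $O(g^{-1/4}+g\max_I r_t)$. For windows it is small if $1\ll g\ll m$. For ordinary fictitious play, Proposition 1 gives $t\ge q-a$ on $I$. Hence the error is small whenever $1\ll v^2-q\ll v^2-a$, even if the opening is a single round.

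Adding up the intervals gives the whole path.

**Proposition 2.** *Consider a sequence of auctions as in Proposition 1, indexed by $K\to\infty$, with fixed $n$ and $\rho^1,\dots,\rho^n$. Assume that $n=2$ or $\rho^1\ge\dots\ge\rho^n$. Assume also that $v^i/K\to\nu^i$, $a/K\to\alpha$ and $K\sup_{t>e}r_t\to0$. For $\alpha<y<\nu^2$, let $T$ be the last round with $p_T<yK$. Then*
$$\sum_{e<t\le T}r_t\longrightarrow\int_\alpha^y\frac{dp}{R(p)},\qquad
\sum_{e<t\le T}r_ts^i_t\longrightarrow\int_\alpha^y\frac{\sigma^i(p)}{R(p)}\,dp,$$
*where $R$ and $\sigma^i$ are now computed for the prizes $\rho^i(\nu^i-p)^+$.*

We note three consequences, all in this limit.

**Early exit.** Let all $\rho^i=1$. The active players at $p$ are $1,\dots,k$ for some $k=k(p)$, and
$$\frac1{R(p)}=\frac1{k-1}\sum_{i\le k}\frac1{\nu^i-p},\qquad \frac{\nu^2-p}{2}\le R(p)<\nu^2-p. \tag{4.1}$$
Hence Player $i$ is active only while $p<2\nu^i-\nu^2$. In an English auction a weak player stays until the price reaches her value. Here she stops winning while her surplus is still at least $\nu^2-\nu^i$.

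**The seller's loss.** Let all players use windows of length $m$. The revenue lost relative to the second-price outcome, $\sum_{e<t\le T}(v^2-p_t)$, is asymptotic to
$$mK\int_\alpha^y\frac{\nu^2-p}{R(p)}\,dp .$$
By (4.1) this lies between $mK(y-\alpha)$ and $2mK(y-\alpha)$, whatever the number of players and their values.

**Two players.** Let the windows have lengths $m^1$ and $m^2$, in a fixed ratio. For $j\ne i$ we have $\sigma^i/R=1/c^j$. So the number of objects that $i$ wins in the rounds $e<t\le T$ is asymptotic to
$$m^j\log\frac{\nu^j-\alpha}{\nu^j-y}.$$
It depends on her rival's memory and value, and not on her own.

**Example 1.**

Let $\nu=(1,1,\frac34)$ and $\alpha=0$, with a common window of length $m$. Player 3 plays no role in the long run. Nevertheless she initially wins one fifth of the auctions. Her share falls to zero at the price $\frac12K$, and by then she has won about $m\log(2/\sqrt3)$ objects.

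## 5. Removing the No-Entry Condition: Reservation Prices.

A slow learner with a high value may fall behind and catch up later. To describe this we define Player $i$'s *reservation price*
$$Y^i_t=v^i-\pi^i_t .$$
This is the most she would pay to get the next object for certain. For GFP, the contest turns out to be played among the players whose reservation prices are highest.

Consider a sequence of auctions with $n$ fixed and $K\to\infty$, in which each player uses her own GFP scheme. The opening need not be steady. Let $t_0>e$ and $\eta>0$ depend on $K$, and write $t(\theta)=t_0+\lfloor\theta/\eta\rfloor$. We assume:

**B1:** $v^i/K\to\nu^i$ and $Y^i_{t_0}/K\to y^i_0<\nu^i$ for every $i$.

**B2:** $K\eta\to0$, and $r^i_{t(\theta)}/\eta\to\rho^i(\theta)$ uniformly on bounded sets of $\theta\ge0$, where $\rho^i$ is positive and continuously differentiable.

**B3:** $\max_{\tau\le t_0}p_\tau-p'_{t_0}=o(K)$.

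For example, B3 holds with $t_0=e+1$ after any opening whose bids lie in an interval of length $o(K)$ below $v^2-1$.

**Theorem B.** *Assume that all players use GFP schemes and that B1–B3 hold. Consider the system*
$$\dot y^i=\rho^i(\theta)(\nu^i-y^i)(1-s^i)\quad\text{a.e.},\qquad y(0)=y_0, \tag{5.1}$$
*where $s(\theta)$ is a probability vector supported on $A(\theta)=\arg\max_iy^i(\theta)$. It has a unique locally Lipschitz solution $y$, and $s$ is unique almost everywhere. Let $P=\max_iy^i$. Uniformly on bounded sets of $\theta$,*
$$\frac{Y^i_{t(\theta)}}K\to y^i(\theta),\qquad \frac{p_{t(\theta)}}K\to P(\theta),\qquad \eta\sum_{t_0<t\le t(\theta)}s^i_t\to\int_0^\theta s^i .$$
*The set $A(\theta)$ always contains at least two players. For almost every $\theta$, $s(\theta)$ and $\dot P(\theta)$ are the winning probabilities and the total effort in the Tullock contest among the players of $A(\theta)$, with prizes $\rho^i(\theta)(\nu^i-P(\theta))$.*

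The next example shows that NE cannot be omitted from Theorem A.

**Example 2.**

Let the values be $(2K,K,K)$, and let everybody bid 1 in the opening. Let the rates be $\eta/6,\eta,\eta$, with $\eta=K^{-2}$. These are GFP rates if $e\ge6/\eta$: take equal weights in the opening and geometric weights after it. The solution of (5.1) begins with $s=(0,\frac12,\frac12)$ and
$$y^1=2\big(1-\exp(-\theta/6)\big),\qquad y^2=y^3=1-\exp(-\theta/2).$$
Player 1 catches up when $\exp(-\theta/6)=(\sqrt5-1)/2$, that is, at $P=3-\sqrt5\approx0.76$. In the contest among all three players, however, she is active as soon as $P>\frac12$. Between these two prices her limiting share is zero, because she still remembers the low prices of the past.

## 6. Other Learning Schemes.

Both examples in this section use bounded recall, so the convergence theorem of [11] applies to them. The Tullock law fails in both.

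**Example 3 (fast learning).**

Let every player use a window of length 1, and let all bid 1 in the opening. As long as $p_t\le v^n-3$, everybody bids $p_t+1$ in the next round. Each share is $1/n$, regardless of the values. Thus the last term of $\varepsilon$ in Theorem A cannot be deleted.

**Example 4 (a memory that is not fading).**

Two players with value $K$ bid 1 for $M$ rounds. Each then uses the average of a window of length $m$ and a window of length $M$, where $K\ll m\ll M$. The learning rate is about $1/(2m)$, so the formula of Proposition 2 would bring the price to $0.9K$ within $O(m)$ rounds. But for $M/2$ rounds the opening keeps a weight of at least $\frac14$, and the bid 2 promises at least $(K-2)/4$. During these rounds nobody bids above $\frac34K+\frac12$.

## 7. Additional Remarks: Future Research.

**Static analogues:** The formula for $1/R$ in (4.1) is familiar from equilibrium theory. It is the logarithmic derivative of the distribution of the winning bid when $k$ players randomize independently and are all indifferent; compare Lebrun [15]. For equal values it gives the equal-profit distributions of Baye and Morgan [4], which are the extremal examples in [1]. In our setting the formula describes the time that a deterministic process spends at each price.

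**Dispersed experimentation:** The convergence theorem of [11] allows any opening. Theorem A needs a steady one, and Theorem B applies only from a round in which the second-highest bid is near the highest bid made so far. We do not describe the path before such a round.

**Other rules:** Theorem B uses the recursive form of GFP beliefs, and we do not have an entry rule for windows of different lengths. It would also be interesting to know whether multiplicative weights obeys the Tullock law.

## 8. Proofs.

When one player is fixed, we drop her index from $v,\rho,\kappa,\lambda,\beta,E,\pi$ and $s$. Only bids $b\le v-1$ are considered. A bid one unit above all past opposing bids is believed to win for certain, and any higher bid is worse. Hence
$$x^i_{t+1}\le1+\max\{x^j_\tau:\ j\ne i,\ \tau\le t\}\qquad(t\ge e). \tag{8.1}$$

### Proof of Proposition 1.

The first claim uses the single-crossing argument of Karlin and Rubin [13].

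**Claim 1.** *$x_{t+1}\ge x_t$ for every $t$.*

*Proof of Claim 1.* By TB1 it suffices to show, for $t\ge e$, that $E_t(b')\le E_t(b)$ whenever $b'<b=x^i_t$.

Let $t=e$. If some opponent bids $a$ in the opening, then $E_e(b')=0$. Otherwise $b=a$ and the highest opposing bid is $a-1$. Then $E_e(b')\le(v-a+1)/2\le v-a=E_e(b)$.

Let $t>e$, and assume $x_1\le\dots\le x_t$. Then $\beta_\tau(b')$ is non-increasing in $\tau\le t$. Put
$$d(\tau)=(v-b)\beta_\tau(b)-(v-b')\beta_\tau(b').$$
While $\beta_\tau(b')>0$ we have $\beta_\tau(b)=1$, so $d$ is non-decreasing. Once $\beta_\tau(b')=0$, we have $d\ge0$. Thus $d$ is negative exactly on an initial segment $\{1,\dots,\tau_0\}$, with $\tau_0=0$ if the segment is empty.

Since $b$ maximizes $E_{t-1}$, we have $\sum_{\tau<t}\kappa_{t-1}(\tau)d(\tau)\ge0$. Hence $\tau_0<t-1$, and $d(t)\ge0$. As $\lambda_t$ is non-decreasing,
$$E_t(b)-E_t(b')\ge\sum_{\tau<t}\lambda_t(\tau)\kappa_{t-1}(\tau)d(\tau)\ge\lambda_t(\tau_0+1)\sum_{\tau<t}\kappa_{t-1}(\tau)d(\tau)\ge0 .$$
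This proves the claim.

**Claim 2.** *For $t>e$ and every bid $b$,*
$$E_{t-1}(b)-r^i_t(v-b)(1-\beta_t(b))\ \le\ E_t(b)\ \le\ (1-r^i_t)E_{t-1}(b)+r^i_t(v-b)\beta_t(b).$$

*Proof of Claim 2.* In passing from $\kappa_{t-1}$ to $\kappa_t$, a total weight $r^i_t$ is moved from earlier rounds to round $t$. Since $\beta_\tau\le1$, the left inequality follows. Next, $\lambda_t(\tau)$ is non-decreasing in $\tau$, and $\beta_\tau(b)$ is non-increasing by Claim 1. Also $\sum_{\tau<t}\kappa_{t-1}(\tau)\lambda_t(\tau)=1-r^i_t$. Chebyshev's sum inequality gives
$$\sum_{\tau<t}\kappa_{t-1}(\tau)\lambda_t(\tau)\beta_\tau(b)\le(1-r^i_t)\sum_{\tau<t}\kappa_{t-1}(\tau)\beta_\tau(b),$$
which yields the right inequality. This proves the claim.

By Claim 1 and (8.1), a bid exceeds the highest opposing bid of the previous round by at most 1, and that opposing bid is not lowered. Therefore $p_{t+1}\le p_t+1$ and $p'_{t+1}\ge p_{t+1}-1$.

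Suppose that the price stays forever at some $p\le v^2-3$. By Claim 1 the profile is eventually constant, and one of Players 1 and 2 then has a share of at most $\frac12$. By Claim 2 and $\sum r_t=\infty$, her bid $b$ satisfies
$$\limsup_tE_t(b)\le(v-p)/2<v-p-1=E_t(p+1).$$
This contradicts the optimality of $b$. $\square$

### Proof of Theorem A.

Constants in $O(\cdot)$ depend only on $n$ and $\Lambda$. For integers $a<k\le l\le v^2-2$ put
$$D[k,l)=\sum_{t:\,k\le p_t<l}r_t,\qquad S^i[k,l)=\sum_{t:\,k\le p_t<l}r_ts^i_t .$$
These sums are finite by Proposition 1, and $\sum_iS^i=D$. At a price $p<v^2$, two of the prizes are at least $v^2-p$, and at most one exceeds $\Lambda(v^2-p)$. So (2.1) gives
$$\frac{v^2-p}2\le R(p)<\Lambda(v^2-p),\qquad\text{and}\qquad v^i-p\ge\frac{v^2-p}{2\Lambda}\ \text{ if $i$ is active at $p$}. \tag{8.2}$$

We need three claims. The first says that a player must lose often before she agrees to pay a higher price. Like the upward deviations of Bergemann, Brooks and Morris [5], it uses a bid that beats all earlier prices.

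**Claim 3.** *Let $a<k<l\le v^2-2$. If $i$ is a winner in some round with price $l-1$, then*
$$l-1-k\le c^i(k)\big(D[k,l)-S^i[k,l)\big).$$

*Proof of Claim 3.* Let $t_1$ be such a round, and let $t_0$ be the last round with price below $k$. Put $\hat\pi_t=\max_{k\le b\le v-1}E_t(b)$. Then
$$\hat\pi_{t_0}=v-k,\qquad \hat\pi_{t_1-1}=E_{t_1-1}(l-1)\le v-l+1 .$$
For $t_0<t<t_1$, choose a bid $b\ge k$ that attains $\hat\pi_{t-1}$, taking $b=x^i_t$ if $s_t>0$. In either case $\beta_t(b)\ge s_t$. By Claim 2,
$$\hat\pi_t\ge\hat\pi_{t-1}-\rho r_t(v-k)(1-s_t).$$
Summing over $t$ proves the claim.

Since the shares add up to 1, the players cannot all lose often in a short time. This limits the speed of the price.

**Claim 4.** *For all integers $a<k_0<l\le v^2-2$, we have $R(k_0)D[k_0,l)\ge l-k_0-n$.*

*Proof of Claim 4.* Write $R=R(k_0)$ and $\sigma^i=\sigma^i(k_0)$. Let $k$ minimize $j-RD[k_0,j)$ over the integers $j\in[k_0,l]$. Put
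$$\psi(j)=j-k-RD[k,j)\qquad(k\le j\le l).$$
By the choice of $k$, we have $\psi\ge0$ and $l-k_0-RD[k_0,l)\le\psi(l)$. It therefore suffices to show that $\psi(l)\le n$. This is clear if $l-k\le1$, so assume $l-k\ge2$.

Let $J$ be the set of players who win at some price in $[k,l)$. For $i\in J$, let $l_i-1$ be the highest such price. By (2.1),
$$(1-\sigma^i)c^i(k)\le(1-\sigma^i)c^i(k_0)\le R .$$
Since $S^i[k,l)=S^i[k,l_i)$, Claim 3 gives
$$RS^i[k,l)\le RD[k,l_i)-(1-\sigma^i)(l_i-1-k)=\sigma^iRD[k,l_i)+(1-\sigma^i)\big(1-\psi(l_i)\big).$$
Sum over $i\in J$. The left sides add up to $RD[k,l)$, and the first terms on the right add up to at most $RD[k,l)$. Hence
$$\sum_{i\in J}(1-\sigma^i)\psi(l_i)\le\sum_{i\in J}(1-\sigma^i)\le n-1. \tag{8.3}$$

Let $i$ be a winner in the first round with price $l-1$. By (8.1) and Claim 1, some $j\ne i$ bid $l-2$ in the preceding round, and was a winner there. So $i,j\in J$ and $l_i,l_j\ge l-1$. The increments of $\psi$ are at most 1, so $\psi(l_i)$ and $\psi(l_j)$ are both at least $(\psi(l)-1)^+$. As $(1-\sigma^i)+(1-\sigma^j)\ge1$, (8.3) yields $\psi(l)-1\le n-1$. This proves the claim.

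The speed limit implies that a player who has always been active has not fallen far behind.

**Claim 5.** *Let $q$ and $g$ be as in the theorem, and let $t_0$ be the last round with price below $q$. If $i$ is active at $q$, then*
$$\pi^i_{t_0}\le(v^i-q)\big(1+O(g^{-1/2})\big).$$

*Proof of Claim 5.* We bound $E_{t_0}(b)$ for every $b$. It is zero for $b<a-1$, and it is at most $v-q+2$ for $b\ge q-2$. Let $a-1\le b\le q-3$. In a round with $p_t\ge b+2$, Proposition 1 gives $\beta_t(b)=0$. By Claim 2,
$$E_{t_0}(b)\le(v-b)\exp\big(-\rho D[b+2,q)\big). \tag{8.4}$$

Divide $[b+2,q)$ into blocks, starting from the top. Put $q_0=q$ and, until $b+2$ is reached,
$$g_j=v^2-q_j,\qquad q_{j+1}=\max\{b+2,\ q_j-\lceil\sqrt{g_j}\rceil\},\qquad h_j=q_j-q_{j+1}\le2\sqrt{g_j}.$$
By NE, Player $i$ is active at every $q_j$. Thus $R(q_{j+1})\le\rho(v-q_{j+1})$, and Claim 4 gives $\rho D[q_{j+1},q_j)\ge(h_j-n)/(v-q_{j+1})$. Therefore
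$$\log\frac{v-q_{j+1}}{v-q_j}-\rho D[q_{j+1},q_j)\le\frac{h_j}{v-q_j}-\frac{h_j-n}{v-q_{j+1}}
=\frac{(h_j)^2}{(v-q_j)(v-q_{j+1})}+\frac n{v-q_{j+1}} .$$
By (8.2) the last expression is $O(1/g_j)$. For every block except possibly the last, $\sqrt{g_{j+1}}\ge\sqrt{g_j}+\frac13$. So the sum of $1/g_j$ over the blocks is at most $4/\sqrt g$. Adding over the blocks and using (8.4),
$$E_{t_0}(b)\le(v-b)\,\frac{v-q}{v-b-2}\,\exp\big(O(g^{-1/2})\big)\le(v-q+2)\exp\big(O(g^{-1/2})\big).$$
Since $v-q\ge g/(2\Lambda)$, the claim follows.

We now prove the theorem. Write $D=D[q,q+h)$, $S^i=S^i[q,q+h)$, $R=R(q)$, $\sigma^i=\sigma^i(q)$, $\bar r=\max_Ir_t$ and $z=h/(RD)$. Note that $1/\varepsilon\le h\le\varepsilon g$. If $\varepsilon_0$ is small, Claim 4 and (8.2) give
$$z\le1+O(\varepsilon),\qquad D\ge\frac h{2\Lambda g}. \tag{8.5}$$

Fix a player $i$ who is active at $q$, and put $G=v-q$. By (8.2), $G\ge g/(2\Lambda)>h$. We compare her expected and realized payoffs, using the fact that she seldom changes her bid. This idea appears in Monderer, Samet and Sela [16].

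Let $I=\{t_0+1,\dots,t_1\}$. For $t\in I$, put $\chi_t=1$ if $x^i_{t+1}>x^i_t$ and $x^i_{t+1}\ge q$, and put $\chi_t=0$ otherwise. Her bids never decrease, and $x^i_{t+1}\le q+h$, so $\sum_I\chi_t\le h+1$. A bid below $q$ loses in every round of $I$. Hence
$$(v-x^i_{t+1})\,\beta_t(x^i_{t+1})\le G(s_t+\chi_t)\qquad(t\in I).$$
The bid $q+h$ shows that $\pi_t\ge G-h$ for $t_0\le t\le t_1$. Applying Claim 2 with $b=x^i_{t+1}$, we get
$$\pi_t-\pi_{t-1}\le\rho r_t\big(G(s_t+\chi_t)-(G-h)\big)\qquad(t\in I).$$
Sum over $I$, and use $\pi_{t_1}\ge G-h$ and Claim 5:
$$\rho G(D-S^i)\le h+O(G/\sqrt g)+\rho hD+\rho G(h+1)\bar r .$$
Divide by $\rho GD=c^i(q)D$. The first term on the right becomes $(1-\sigma^i)z$. By (8.5), the other three become $O(\sqrt g/h)$, $O(h/g)$ and $O(g\bar r)$. Thus
$$1-\frac{S^i}D\le(1-\sigma^i)z+O(\varepsilon)\qquad\text{for every active }i. \tag{8.6}$$

Let $k\ge2$ be the number of active players. Summing (8.6) over them gives $k-1\le(k-1)z+O(\varepsilon)$. Together with (8.5), this shows that $z=1+O(\varepsilon)$, which is the second estimate of the theorem.

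Now (8.6) gives $S^i/D\ge\sigma^i-O(\varepsilon)$ for the active players, and this inequality is trivial for the others. Both $(S^i/D)_i$ and $(\sigma^i)_i$ sum to 1. The first estimate follows. $\square$

### Proof of Proposition 2.

One of Players 1 and 2 faces the opposing bid $a$ in the opening. Since $v^2-a\ge3$, her unique best response is $a+1$. Hence $p_t>a$ for all $t>e$.

Divide the integers in $(a,yK)$ into intervals whose lengths lie between $K^{3/4}$ and $3K^{3/4}$. Condition NE holds, and $g$ is of order $K$ on every interval. So Theorem A applies with $\varepsilon=O(K^{-1/4}+K\sup r_t)\to0$, uniformly over the intervals. The solution of (2.1) is continuous in the prizes. Moreover $R$ is homogeneous of degree 1 in them, and $\sigma^i$ is homogeneous of degree 0. Adding the estimates therefore gives Riemann sums for the two integrals, up to $o(1)$. $\square$

### Proof of Theorem B.

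Fix $\Theta>0$, and consider the rounds $t_0\le t\le t(\Theta)$ for large $K$. Constants may now depend on $\Theta$ and on the limits in B1 and B2. For GFP,
$$E_t(b)=(1-r^i_t)E_{t-1}(b)+r^i_t\,u^i(b,x^{-i}_t). \tag{8.7}$$
So $\pi_t\ge(1-r^i_t)\pi_{t-1}$. By B1 and B2 there is $\gamma>0$ with
$$v^i-x^i_{t+1}\ge\pi^i_t\ge\gamma K. \tag{8.8}$$
By (8.7) and TB1, a player changes her bid only to one that would have done strictly better in the last round. This is the better-reply property of Monderer and Sela, described in [11].

Put $M_t=\max_{\tau\le t}p_\tau$ and $\ell_t=\min\{p_t,p'_t+1\}$. Put also $d=M_{t_0}-\ell_{t_0}+2$, which is $o(K)$ by B3.

**Claim 6.** *In these rounds $p'_t$ and $\ell_t$ are non-decreasing, and $M_t-\ell_t$ is non-increasing. Only a sole winner lowers her bid, and she stays above $p'_t$. Each player raises her bid $O(K)$ times.*

*Proof of Claim 6.* We argue by induction, so we may assume $p_t-p'_t\le d$. By (8.1), $M_{t+1}\le M_t+1$. For the assertion on $M-\ell$, it thus suffices to show that $\ell$ never falls, and that it rises whenever $M$ does. If a player other than a sole winner changes her bid, the better-reply property shows that she raises it to at least $p_t$.

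*Case 1 (round $t$ is a tie):* No bid falls, so $p'$ and $\ell$ do not fall. If the price rises, then $\ell_{t+1}\ge p_t+1=\ell_t+1$. Otherwise $M$ is unchanged.

*Case 2 (Player $i$ is the sole winner):* If she moves, her new bid lies in $[p'_t,p_t)$. A move to $p'_t$ would require $(v^i-p'_t)/2>v^i-p_t$. By (8.8) this would give $p_t-p'_t>(v^i-p'_t)/2\ge\gamma K/2>d$, which is impossible. So her next bid is at least $p'_t+1$. If nobody else moves, then $p'$, $\ell$ and $M$ are unchanged. If somebody else moves, then $\ell_{t+1}\ge p'_{t+1}\ge p'_t+1=\ell_t$. If in addition $M$ rises, then $p_{t+1}\ge p'_t+2$, and so $\ell_{t+1}\ge\ell_t+1$.

Finally, whenever a player raises her bid, either $p'$ or $\ell$ rises, or she joins a tie at an unchanged price. She joins a tie at a given price at most once, because her later bids are never below that price. All prices are below $v^1$, so she raises her bid at most $3v^1$ times. This proves the claim.

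**The limit system.** We have $Y^i_t\le M_t+1$ for every $i$. This follows from the bid $M_t+1$ if $M_t+1<v^i$, and from $\pi^i_t\ge0$ otherwise. By (8.8), $Y^i_t\ge x^i_{t+1}$. Also $p'_{t+1}\ge\ell_t-1\ge M_t+1-d$. Hence
$$p_t,\ \ p_{t+1},\ \ \max_jY^j_t,\ \text{ and every }Y^i_t\text{ with }x^i_{t+1}\ge p'_{t+1}\ \text{ lie in }[M_t+1-d,\ M_t+1]. \tag{8.9}$$

For $t>t_0$, (8.7) gives
$$\pi_t=(1-r^i_t)\pi_{t-1}+r^i_ts_t(v-p_t)+\xi_t,$$
where
$$0\le\xi_t=E_t(x^i_{t+1})-E_t(x^i_t)\le r^i_t\big(u^i(x^i_{t+1},x^{-i}_t)-u^i(x_t)\big).$$
Thus $\xi_t=0$ if she keeps her bid. By Claim 6, $\xi_t\le r^i_td$ if she lowers it, and $\xi_t=O(\eta K)$ on each of the $O(K)$ occasions on which she raises it. By (8.9), $|s_t(v-p_t)-s_t\pi_{t-1}|\le d$. Since $\sum_tr^i_t=O(1)$, we obtain
$$Y^i_t=Y^i_{t_0}+\sum_{t_0<\tau\le t}r^i_\tau(v^i-Y^i_{\tau-1})(1-s^i_\tau)+O(d+\eta K^2). \tag{8.10}$$
The error is $o(K)$.

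It follows that the functions $Y^i_{t(\theta)}/K$ and $\eta\sum_{t_0<t\le t(\theta)}s^i_t$ are within $o(1)$ of uniformly Lipschitz functions. By the Arzelà–Ascoli theorem and a diagonal argument over $\Theta$, every subsequence has a further subsequence along which they converge uniformly on bounded sets. Write the limits as $y^i(\theta)$ and $\int_0^\theta s^i$, where $s(\theta)$ is a probability vector.

Passing to the limit in (8.10) gives the differential equation in (5.1). By (8.9), $p_{t(\theta)}/K\to P(\theta)$, and at least two coordinates of $y(\theta)$ equal $P(\theta)$. If $y^i(\theta)<P(\theta)$, then (8.9) shows that for large $K$, Player $i$ wins nothing in a fixed neighborhood of $\theta$. So $s$ is supported on $A$ almost everywhere. Every such limit therefore solves (5.1).

**Uniqueness.** We use an $L^1$ comparison, of the kind familiar for order-preserving conservative systems (Crandall and Tartar [8]). Let $(y,s)$ and $(\tilde y,\tilde s)$ be two solutions. Both stay below $\nu$. Put $\zeta^i=-\log(\nu^i-y^i)$, so that $\dot\zeta^i=\rho^i(1-s^i)$, and define $\tilde\zeta^i$ in the same way. Let
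$$V=\sum_i\frac{(\zeta^i-\tilde\zeta^i)^+}{\rho^i},\qquad Q(\theta)=\{i:\ y^i(\theta)>\tilde y^i(\theta)\}.$$
Almost everywhere on $[0,\Theta]$,
$$\dot V\le\sum_{i\in Q}(\tilde s^i-s^i)+O(V).$$

We show that the sum is not positive. This is clear if $\tilde s$ vanishes on $Q$. Otherwise some $i\in Q$ maximizes $\tilde y$. Every $j\notin Q$ then has $y^j\le\tilde y^j\le\tilde y^i<y^i$, and so $\sum_{i\in Q}s^i=1$.

Since $V(0)=0$, Gronwall's inequality gives $V=0$. By symmetry $y=\tilde y$, and then (5.1) gives $s=\tilde s$ almost everywhere. Hence the whole sequence converges.

**The contest.** Consider $\theta>0$ at which $P$ and all the $y^i$ are differentiable and (5.1) holds. Almost every $\theta$ is of this kind. For $i\in A(\theta)$, the non-negative function $P-y^i$ vanishes at $\theta$, so $\dot y^i=\dot P$. With $c^i=\rho^i(\theta)(\nu^i-P(\theta))>0$, this reads
$$c^i(1-s^i)=\dot P\quad(i\in A(\theta)),\qquad s^i\ge0,\qquad \sum_{i\in A(\theta)}s^i=1 .$$
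As $A(\theta)$ has at least two members, $\dot P>0$. These are the equations (2.1) for the contest among the players of $A(\theta)$, with $R=\dot P$. $\square$
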